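# Minimax Pointwise Estimation of an Anisotropic Regression Function with Arbitrary Unknown Design and Unknown Law of the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We estimate at a given point a regression function from a local anisotropic Hölder class, when the laws of the design and of the noise are both unknown. No assumption is made on the design. The noise belongs to a class which contains all symmetric log-concave laws, as well as the Student laws with at least one degree of freedom. We show that the minimax rate is a Hellinger modulus of continuity, and that a single estimator attains it for every design and every such noise, without logarithmic loss. The bounds are nonasymptotic. They extend the main result of Guillou and Klutchnikoff (2011), which requires Gaussian noise of known variance and three regularity conditions on the design. For irregular noise the rates are polynomially faster than the Gaussian ones.

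**Keywords:** nonparametric regression, anisotropic Hölder spaces, degenerate design, unknown noise distribution, Hellinger modulus.

**Mathematics Subject Classification:** 62G05, 62G08, 62C20.

## 1. INTRODUCTION

We study the regression model
$$Y_k=f(X_k)+\xi_k,\qquad k=1,\dots,n.$$
The points $X_k$ are i.i.d. with law $\mu$ on $(0,1)^d$. The errors $\xi_k$ are i.i.d. with density $p$ and independent of the $X_k$. The quantity of interest is $f(t)$, for a fixed $t\in(0,1)^d$. Both $\mu$ and $p$ are nuisance parameters, and we omit them from the notation $\mathbb P_f$, $\mathbb E_f$.

For a design density bounded away from zero and infinity, the optimal rates go back to Stone (1980). Degenerate univariate designs were studied by Hall *et al.* (1997), Guerre (2000) and Gaïffas (2005). Our starting point is the multivariate result of Guillou and Klutchnikoff (2011). For $N(0,\varsigma^2)$ noise with $\varsigma$ known, they obtain the minimax rate
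$$\inf_h\Big\{L\sum_{i=1}^dh_i^{s_i}+\frac{\varsigma}{\sqrt{n\mu(I(t,h))}}\Big\},\qquad I(t,h)=\prod_{i=1}^d[t_i-h_i,t_i+h_i],\tag{1}$$
with an estimator that does not use $\mu$. They assume that $\mu$ has a density, that the local Gram matrices are well conditioned, that a balancing bandwidth with a doubling property exists, and that the rate is regularly varying.

With Gaussian noise of known variance one can also condition on the design. Linear estimators are then nearly minimax for any configuration of points, see Sacks and Ylvisaker (1978), Donoho (1994) and Armstrong and Kolesár (2018). In density estimation, Bertin and Klutchnikoff (2026) replace eigenvalue bounds by a Christoffel function. Linear methods cannot, however, exploit the shape of the noise, and this shape may change the rate.

Faster rates for errors with a sharp endpoint were obtained by Hall and Van Keilegom (2009), and adaptively by Jirak, Meister and Reiß (2014), for regular designs and power-type endpoints. Chichignoud and Lederer (2014) and Young, Shah and Samworth (2026) adapt local estimators to the noise in order to improve the constant in the usual rate.

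Adaptation of the rate over a whole shape-constrained class of noises has been studied in parametric models. Compton and Valiant (2025) attain the two-point testing rate in the location model, up to logarithmic factors, for symmetric log-concave mixtures. They also show that symmetry and unimodality alone do not suffice. The two works closest to ours are the following.

- Wang and Gao (2026) remove the logarithms in the location model, for symmetric unimodal noise with monotone hazard rate.
- Compton and Schramm (2026) treat linear regression with symmetric log-concave noise. They allow the dimension to grow, but they need a well-conditioned sub-Gaussian design and lose a factor $\log^4n$ in the sample size.

We prove that in the nonparametric problem **adaptation to the design and to the noise, simultaneously, costs only a constant, whatever the design**. The two nuisance parameters cannot be handled one after the other. The noise is seen only through residuals, which carry the approximation error of $f$. Few observations may have a small approximation error, and their Gram matrix may be singular. Conversely, the set of useful observations depends on $p$, and it need not be a box.

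### 1.1. The Class of Regression Functions

Fix $s\in(0,\infty)^d$, $L>0$, $Q>0$ and a box $I=I(t,\delta)\subset(0,1)^d$ with $\delta\in(0,\infty)^d$. Put
$$\rho(x)=L\sum_{i=1}^d|x_i-t_i|^{s_i}.$$
Let $U(x)\in\mathbb R^\nu$ list the monomials $\prod_i(x_i-t_i)^{\alpha_i}$ with integers $0\le\alpha_i<s_i$, the constant $1$ coming first. Thus $\nu=\prod_i\lceil s_i\rceil$. We work with the class of Guillou and Klutchnikoff.

**Definition 1.** A Borel function $f$ belongs to $\mathcal F=\mathcal F^Q_{t,\delta}(s,L)$ if there is $\theta_f\in\mathbb R^\nu$ such that $|f|\le Q$ and $|f-\theta_f^\top U|\le\rho$ on $I$.

The first coordinate of $\theta_f$ is $f(t)$, and $\theta_f$ lies in the symmetric convex body
$$\Theta=\{\theta\in\mathbb R^\nu:\ |\theta^\top U|\le Q+\rho\text{ on }I\}.$$
Conversely, for $\theta\in\Theta$ the soft-thresholded polynomial
$$f_\theta=\operatorname{sign}(\theta^\top U)\,(|\theta^\top U|-\rho)_+\mathbf 1_I$$
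belongs to $\mathcal F$ and satisfies $f_\theta(t)=\theta_1$. Moreover $|f_{\theta_f}|\le|f|$ for every $f\in\mathcal F$. Functions of this form appear in Sacks and Ylvisaker (1978).

### 1.2. The Minimax Rate

For $q>0$, the maximal risk of an estimator $\tilde f_n$ is
$$R_n(\tilde f_n)=\sup_{f\in\mathcal F}\big(\mathbb E_f|\tilde f_n(t)-f(t)|^q\big)^{1/q}.$$
Write $H^2(\Delta)=\frac12\int\big(\sqrt{p(y)}-\sqrt{p(y+\Delta)}\big)^2dy$ for the squared Hellinger distance between $p$ and its translate.

**Definition 2.** For real $m>0$, let
$$\varphi_m=\varphi_m(\mathcal F,\mu,p)=\sup\Big\{f(t):\ f\in\mathcal F,\ \ m\int H^2(f(x))\,\mu(dx)\le1\Big\}.$$

This is a modulus of continuity in the sense of Donoho and Liu (1991). A two-point argument shows that no estimator has a risk of smaller order than $\varphi_n$, even if it uses $\mu$ and $p$. The problem is to reach $\varphi_n$ without them.

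## 2. ESTIMATION PROCEDURE

We first build an interval from two batches of $m$ observations each, and then combine such intervals. Let $\mathbb D=\{2^j:j\in\mathbb Z\}$ and $U_k=U(X_k)$. All tuning constants depend only on $\nu$. We set $b=64(\nu+1)$ and $A=16b$, and let $\varepsilon$ be the largest element of $\mathbb D$ not exceeding $A^{-4}$. A large constant $\kappa$ and a small constant $\eta\in(0,1]$ are fixed, in this order, in Lemmas 4 and 5.

### 2.1. Selection Rule for the Noise Scales

This step uses the observations $1,\dots,m$. For $w\in\mathbb D$ and $z\in\mathbb R$, put $B_w=\{x\in I:\rho(x)\le w\}$ and
$$M_w(z)=\min_{\theta\in\Theta}\#\{k\le m:\ X_k\in B_w,\ |Y_k-\theta^\top U_k|\ge z\}.$$
Let $z_w$ be the first point $z$ of the grid $\{0,w,2w,\dots\}$ at which
$$M_w(z+w)\le M_w(z)/A,$$
and set $M_w^*=M_w(z_w)$. Define
$$\hat w=\sup\{w\in\mathbb D:M_w^*<\kappa\}\in[0,\infty].$$
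The set of selected scales is $\mathcal W=\{w\in\mathbb D:w>\hat w\}$ if $\hat w>0$, and $\mathcal W=\emptyset$ otherwise. For $w\in\mathcal W$ let
$$\hat u_w=M_w^*/M_w(0)\le1,\qquad \chi_w(y)=\mathbf 1\big\{\big||y|-z_w\big|\le2w\big\}.$$

### 2.2. A Weighted Polynomial Fit

Sums over $k$ now run over the indices $m<k\le2m$ with $X_k\in I$. Let $\zeta(y)=\min\{1,(2-2y)_+\}$. This function equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For $x\in I$ and $a>0$ put
$$\alpha_w(x,a)=\zeta\Big(\frac{2a}w\Big)\,\zeta\Big(\frac{\rho(x)}{\eta a}\Big),\qquad \gamma(x,a)=\sum_{w\in\mathcal W}\alpha_w(x,a)\frac{\hat u_w}{w^2}.$$
By John's theorem there is a positive definite matrix $R$ such that
$$\{\theta:\theta^\top R\theta\le1/\nu\}\subset\Theta\subset\{\theta:\theta^\top R\theta\le1\}.\tag{2}$$
Let $\hat\Sigma$ minimize, over positive definite matrices $\Sigma$, the function
$$\sum_k\int_0^{(U_k^\top\Sigma U_k)^{1/2}}2a\,\gamma(X_k,a)\,da+\operatorname{tr}(R\Sigma)-\eta^{-2}\log\det\Sigma,$$
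ties being broken lexicographically. A minimizer exists, since this function is continuously differentiable and has compact sublevel sets. Put $a_k=(U_k^\top\hat\Sigma U_k)^{1/2}$ and $\gamma_k=\gamma(X_k,a_k)$. The first-order condition, and its trace after multiplication by $\hat\Sigma$, give
$$\sum_k\gamma_kU_kU_k^\top+R=\eta^{-2}\hat\Sigma^{-1},\qquad \sum_k\gamma_ka_k^2\le\nu\eta^{-2}.\tag{3}$$

Observation $k$ receives the even convex loss $\ell_k$ defined by
$$\ell_k(0)=\ell_k'(0)=0,\qquad \ell_k''=\sum_{w\in\mathcal W}\alpha_w(X_k,a_k)\frac{\chi_w}{w^2}.$$
We compute
$$\hat\theta=\operatorname*{arg\,min}_{\theta\in\mathbb R^\nu}\Big\{\sum_k\ell_k(Y_k-\theta^\top U_k)+\tfrac12\theta^\top R\theta\Big\}\tag{4}$$
and return the closed interval with centre $\hat\theta_1$ and half-length $\hat\Sigma_{11}^{1/2}$.

### 2.3. Aggregation

For each integer $1\le l\le n/2$, form $l$ disjoint groups of $2\lfloor n/(2l)\rfloor$ observations and compute the interval of each group. Let $K_l$ be the set of points lying in more than $l/2$ of these intervals. Let $\hat l\ge1$ be the smallest integer for which
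$$[-Q,Q]\cap\bigcap_{\hat l\le l\le n/2}K_l\ne\emptyset.$$
It exists, because the intersection over an empty range is $\mathbb R$. The estimator $f_n^*(t)$ is the smallest point of this compact set. It depends on $\mathcal F$, but not on $\mu$, $p$, $q$ or a confidence level.

### 2.4. Heuristics and Origin of the Ideas

Suppose that the tail of $|\xi|$ falls by a fixed factor over a distance $w$, at a place where it has mass $u$. A shift $\Delta\le w$ then produces information of order $u\Delta^2/w^2$ per observation. Section 2.1 looks for one such place at each scale $w$. It uses only points whose approximation error is at most $w$, and it needs no pilot estimator. The scales at which it fails turn out to carry a bounded total amount of information.

In Section 2.2, $a_k$ is the accuracy with which the polynomial can be estimated at $X_k$. An observation is kept only if its approximation error is small compared with $a_k$, and its loss involves only scales larger than $a_k$. Equation (3) makes these choices consistent with each other. It replaces the choice of a bandwidth.

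Describing the Hellinger distance through the tail at many scales, and combining the scales to avoid a logarithmic loss, is the approach of Wang and Gao (2026) in the location model. The determinant criterion is a variant of Lewis weights (Lewis, 1978), in the nonhomogeneous form of Jambulapati *et al.* (2023). Section 2.3 combines a majority vote with the intersection of confidence intervals used by Devroye *et al.* (2016).

## 3. ASSUMPTIONS ON THE NOISE DENSITY

### 3.1. General Assumption

Let $T(z)=\mathbb P(|\xi|\ge z)$ for $z\in\mathbb R$, and let $\sigma$ be the median of $|\xi|$.

**Assumption 1.** *The density $p$ is even and nonincreasing on $(0,\infty)$, and $1/T$ is convex on $\{z\ge0:T(z)>0\}$.*

We denote the class of these densities by $\mathcal N$. The convexity condition says that $p/T^2$ is nondecreasing on this interval. It is of the bi-$s^*$-concave type studied by Laha, Miao and Wellner (2021).

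Two functions attached to $p$ are used in the proofs. With the convention $\sup\emptyset=0$, they are
$$u(w)=\sup\{T(z):z\ge0,\ T(z+w)\le T(z)/2\},\qquad J(\Delta)=2\int_1^\infty u(|\Delta|v)\,\frac{dv}{v^3}.$$

### 3.2. Two Families of Noise Densities

*Monotone hazard rate.* If $T$ is log-concave on $[0,\infty)$, then $1/T=\exp(-\log T)$ is convex. Hence $\mathcal N$ contains the symmetric unimodal densities with nondecreasing hazard rate, and in particular all symmetric log-concave densities.

For the Gaussian and Laplace laws, $H^2(\Delta)\asymp\Delta^2$ as $\Delta\downarrow0$. For $p(y)\propto(1-y^2)^{\alpha-1}\mathbf 1\{|y|<1\}$ with $\alpha\ge1$,
$$H^2(\Delta)\asymp\begin{cases}\Delta^\alpha,&1\le\alpha<2,\\ \Delta^2\log(1/\Delta),&\alpha=2,\\ \Delta^2,&\alpha>2.\end{cases}\tag{5}$$
Indeed, the points within $2\Delta$ of $\pm1$ contribute a term of order $\Delta^\alpha$. The other points contribute a term of order $(\alpha-1)^2\Delta^2\int_\Delta^1v^{\alpha-3}dv$.

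*Heavy tails.* Let $p=V^{-2}$ with $V$ even and convex. Bounding $V$ below by its tangent at $z>0$ gives $T\le2/(VV')$ at $z$. Hence $-p'\le4p^2/T$, which is the inequality $(p/T^2)'\ge0$, and so $p\in\mathcal N$. This covers the Student laws with at least one degree of freedom, including the Cauchy law. For these laws $H^2(\Delta)\asymp\Delta^2$.

## 4. MAIN RESULTS

In this section $\mu$ is any Borel probability measure on $(0,1)^d$ and $p$ is any element of $\mathcal N$.

**Theorem 1.** *There is a constant $C$, depending only on $\nu$, such that for all $n\ge1$ and $\lambda\ge1$,*
$$\sup_{f\in\mathcal F}\mathbb P_f\big(|f_n^*(t)-f(t)|>C\varphi_{n/(C\lambda)}\big)\le e^{-\lambda}.\tag{6}$$
*For every $q>0$ there is a constant $C_q$, depending only on $\nu$ and $q$, such that for all $n\ge1$,*
$$R_n(f_n^*)\le C_q\max(1,Q/\sigma)\,\varphi_n.\tag{7}$$
*If $\mathcal F$, $\mu$ and $p$ do not vary with $n$, then*
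$$\limsup_{n\to\infty}\varphi_n^{-1}R_n(f_n^*)\le C_q.\tag{8}$$

**Theorem 2.** *For all $n\ge2$ and $0<\lambda\le n/2$,*
$$\inf_{\tilde f_n}\sup_{f\in\mathcal F}\mathbb P_f\big(|\tilde f_n(t)-f(t)|\ge\tfrac13\varphi_{n/\lambda}\big)\ge\tfrac14\,16^{-\lambda},\qquad \inf_{\tilde f_n}R_n(\tilde f_n)\ge\tfrac13\,64^{-1/q}\varphi_n.$$
*The infima are over all estimators, including those which use $\mu$ and $p$.*

Thus $\varphi_n$ is the minimax rate, and $f_n^*$ attains it for all pairs $(\mu,p)$ at once. For well-conditioned designs the rate solves a scalar equation. Given $a>0$, let $h_i=(a/L)^{1/s_i}$ and $I_a=I(t,h)$. Let $U^{(a)}(x)$ list the same monomials as $U(x)$, in the variables $(x_i-t_i)/h_i$.

**Proposition 1.** *Assume $0<a\le Q$ and $I_a\subset I$.*

*(i) If $n\mu(I_a)H^2(a)\le1$, then $\varphi_n\ge a$.*

*(ii) If the smallest eigenvalue of $\mathbb E[U^{(a)}(X)U^{(a)}(X)^\top\mid X\in I_a]$ is at least $\lambda_0>0$, and $n\mu(I_a)H^2(a)>2\nu/\lambda_0$, then $\varphi_n\le(d+1)\sqrt{2/\lambda_0}\;a$.*

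The next statement concerns the two types of power-law design considered by Guillou and Klutchnikoff.

**Corollary 1.** *Let $r\in(-1,\infty)^d$. Suppose that, near $t$, $\mu$ has a density $g$ with $g(x)\asymp\prod_i|x_i-t_i|^{r_i}$ or $g(x)\asymp\sum_i|x_i-t_i|^{r_i}$. Put, respectively,*
$$d_*=\sum_i\frac{1+r_i}{s_i}\qquad\text{or}\qquad d_*=\sum_i\frac1{s_i}+\min_i\frac{r_i}{s_i}.$$
*If $H^2(\Delta)\asymp\Delta^\alpha\log^\beta(1/\Delta)$ as $\Delta\downarrow0$, with $\alpha>0$, then*
$$R_n(f_n^*)\asymp\inf_{\tilde f_n}R_n(\tilde f_n)\asymp(n\log^\beta n)^{-1/(d_*+\alpha)}.$$

When the design has a density, the bound $Q$ need not be known.

**Corollary 2.** *Suppose that $\mu$ has a density and $\mu(I)>0$. Let $f_n^{**}$ be the estimator of Section 2 computed with $n$ in place of $Q$. Then $\limsup_n\varphi_n^{-1}R_n(f_n^{**})<\infty$ for every $Q>0$.*

We add some remarks.

- For Gaussian noise, the equation $n\mu(I_a)H^2(a)\asymp1$ is the balance between the two terms of (1). Corollary 1 then gives $n^{-1/(d_*+2)}$, with the exponents of Guillou and Klutchnikoff. The same estimator has this rate under Cauchy noise. By (5), it has the rate $(n\log n)^{-1/(d_*+2)}$ under Epanechnikov noise and $n^{-1/(d_*+1)}$ under uniform noise.

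- Formula (1) is not the minimax rate for general designs. Take $d=1$, $s=2$ and $x_j=2^{-j!}$, and let $\mu$ consist of masses proportional to $x_j$ at the points $t+x_j\in I$. For $n=x_k^{-5}$, the choice $h=x_k$ shows that (1) is $O(n^{-2/5})$. Now let $\theta^\top U(x)=Lx_{k-1}(t+x_k-x)$. For large $k$ we have $\theta\in\Theta$, the function $f_\theta$ vanishes at $t+x_j$ for $j\le k$, and the other atoms have total mass at most $1/n$. Hence $\varphi_n\ge Lx_{k-1}x_k=Ln^{-(1+1/k)/5}$.

- Symmetry cannot be replaced by centring, even for log-concave noise. Let $\mu$ be the point mass at $t$, and let $Y$ have density proportional to $e^{ay}$ on $[-1,1]$. For $a=0$ and $a=n^{-1/2}$, the samples are at bounded Kullback divergence, while the means differ by order $n^{-1/2}$. If the centred noise law is known, a shifted midrange has error $O_P(1/n)$ in both cases.

- In (6) and (7), the class and both laws may depend on $n$. As in Guillou and Klutchnikoff (2011), $s$ and $L$ are known. Our estimator also uses the box $I$, which theirs does not, and our bounds concern the unconditional risk. We make no claim about computational efficiency or about the best dependence of the constants on $\nu$.

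## 5. PROOFS OF THE RESULTS

The lemmas used here are stated in Section 6. Unless otherwise specified, $c$ and $C$ denote positive constants depending only on $\nu$.

### 5.1. Proof of Theorem 1

Define $\psi_m$ like $\varphi_m$, with $J$ in place of $H^2$. Since $J$ is nondecreasing in $|\Delta|$, Section 1.1 shows that
$$\psi_m=\sup\Big\{\theta_1:\ \theta\in\Theta,\ m\int J(f_\theta)\,d\mu\le1\Big\}.\tag{9}$$
It is nonincreasing in $m$, and $\psi_m\le\varphi_m$ by Lemma 1(iii). Constant functions and Lemma 1(ii) give $\psi_m=Q$ for $m\le1$, and $\psi_n\ge\min\{Q,\sigma/(4n)\}$.

*Deviations.* Call an interval built from $2m$ observations *good* if it contains $f(t)$ and its half-length is at most $C_0\psi_{m/C_0}$, where $C_0\ge1$ is the constant of Lemma 6. By Lemmas 4–6, an interval is good with probability at least $99/100$. The probability that at least half of $l$ independent intervals are not good is therefore at most $2^l100^{-l/2}=5^{-l}$.

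Let $l_0=\lceil\lambda\rceil\le2\lambda$, and suppose first that $l_0\le n/2$. With probability at least $1-\sum_{l\ge l_0}5^{-l}\ge1-e^{-\lambda}$, more than half of the intervals are good for every $l\in[l_0,n/2]$. On this event $f(t)\in K_l$ for all these $l$. Hence $\hat l\le l_0$ and $f_n^*(t)\in K_{l_0}$, so that $f_n^*(t)$ lies in a good interval with $m=\lfloor n/(2l_0)\rfloor\ge n/(8\lambda)$. We obtain
$$\mathbb P_f\big(|f_n^*(t)-f(t)|>2C_0\psi_{n/(8C_0\lambda)}\big)\le e^{-\lambda}.\tag{10}$$
If $l_0>n/2$, then $\psi_{n/(8C_0\lambda)}=Q$, and (10) holds because the error is at most $2Q$. This proves (6).

*Moments.* Let $\lambda\ge1$, and let $\theta$ be feasible in (9) for $m=n/\lambda$. By Lemma 1(ii), the function $f_\theta/\{6\lambda\max(1,Q/\sigma)\}\in\mathcal F$ is feasible for $\psi_n$. Thus
$$\psi_{n/\lambda}\le6\lambda\max(1,Q/\sigma)\,\psi_n.\tag{11}$$
Inserting (11) in (10) and integrating the tail gives (7).

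*Asymptotic constant.* There is $m_0$, depending on $\mathcal F$, $\mu$ and $p$, such that $|f_\theta|\le\sigma$ $\mu$-a.e. whenever $\theta\in\Theta$ and $m_0\int J(f_\theta)d\mu\le1$. Otherwise, compactness would give a sequence $\theta^{(i)}\to\theta$ with $\int J(f_{\theta^{(i)}})d\mu\to0$ and $\|f_{\theta^{(i)}}\|_{L^\infty(\mu)}>\sigma$. Now $f_{\theta^{(i)}}\to f_\theta$ uniformly, and $J$ is continuous and vanishes only at $0$. So $f_\theta=0$ $\mu$-a.e., which is a contradiction.

Consequently, (11) holds without the factor $\max(1,Q/\sigma)$ when $n/\lambda\ge m_0$. Integrating (10) up to $\lambda_n=n/(8C_0m_0)$ gives, for large $n$,
$$R_n(f_n^*)^q\le C_q^q\psi_n^q+(2Q)^qe^{-\lambda_n}.$$
The last term is $o(\psi_n^q)$, and (8) follows. □

### 5.2. Proof of Theorem 2

Let $m=n/\lambda\ge2$. Choose $f\in\mathcal F$ with $m\int H^2(f)d\mu\le1$ and $f(t)\ge\frac23\varphi_m$. The Hellinger affinity of $\mathbb P_f$ and $\mathbb P_0$ is
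$$\Big(1-\int H^2(f)\,d\mu\Big)^n\ge(1-1/m)^n\ge4^{-\lambda}.$$
By Le Cam's inequality (Tsybakov, 2009, Lemma 2.3), $\int\min(d\mathbb P_f,d\mathbb P_0)$ is at least half the squared affinity. Every real number is at distance at least $f(t)/2$ from $0$ or from $f(t)$. Hence
$$\mathbb P_0\big(|\tilde f_n(t)|\ge\varphi_m/3\big)+\mathbb P_f\big(|\tilde f_n(t)-f(t)|\ge\varphi_m/3\big)\ge\tfrac12\,16^{-\lambda}.$$
This proves the first bound. The second follows from the case $\lambda=1$. □

### 5.3. Proof of Proposition 1

The function $\sqrt p$ is a positive mixture of indicators of centred intervals. The overlap of two centred intervals, one of them shifted by $\Delta$, is nonincreasing in $|\Delta|$. Hence $H^2$ is nondecreasing in $|\Delta|$.

For (i), use $f=(a-\rho)_+\in\mathcal F$, which is at most $a$ and vanishes outside $I_a$.

For (ii), let $f\in\mathcal F$ satisfy $f(t)>(d+1)\sqrt{2/\lambda_0}\,a$. Write $P=\theta_f^\top U=v^\top U^{(a)}$, so that $\|v\|\ge f(t)$. On $I_a$ we have $P^2\le\nu\|v\|^2$, and the conditional mean of $P^2$ is at least $\lambda_0\|v\|^2$. Therefore $P^2\ge\lambda_0\|v\|^2/2$ with conditional probability at least $\lambda_0/(2\nu)$. On that set $|f|\ge|P|-da>a$. It follows that
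$$n\int H^2(f)\,d\mu\ge\frac{\lambda_0}{2\nu}\,n\mu(I_a)H^2(a)>1,$$
so $f$ is not feasible in Definition 2. □

### 5.4. Proofs of Corollaries 1 and 2

*Corollary 1.* Integration gives $\mu(I_a)\asymp a^{d_*}$ as $a\downarrow0$. Given $X\in I_a$, the vector $(X-t)/h$ has a density on $[-1,1]^d$. This density is bounded below by a fixed multiple of $\prod_i|v_i|^{r_i}$ in the first case, and of $\min_i|v_i|^{r_i}$ in the second. So the eigenvalue in Proposition 1(ii) stays away from zero. Apply the proposition with $a$ equal to a small, and then to a large, multiple of $(n\log^\beta n)^{-1/(d_*+\alpha)}$. Theorems 1 and 2 complete the proof.

*Corollary 2.* Here constants may depend on $\mathcal F$, $\mu$, $p$ and $q$. A nonzero polynomial is nonzero $\mu$-a.e. By compactness of the unit sphere, there is therefore $c>0$ such that $\mu\{x\in I:|\theta^\top U(x)|\ge c\|\theta\|\}\ge c$ for all $\theta$. Since $J=1$ on $[\sigma,\infty)$, we get $\int J(f_\theta)d\mu\ge c$ whenever $c\|\theta\|\ge\sigma+\max_I\rho$.

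Write $\psi_m(Q')$ for (9) with $Q'$ in place of $Q$. For $m>1/c$, the feasible $\theta$ are bounded independently of $Q'$. Hence there is $Q_0\ge Q$ such that
$$\psi_m(n)\le\psi_m(Q_0)\le(Q_0/Q)\,\psi_m(Q),\qquad m>1/c.$$
For $n\ge Q$, apply (10) with the bound $n$, then this inequality and (11). For large $n$ this gives $R_n(f_n^{**})^q\le C\psi_n(Q)^q+(2n)^qe^{-n/C}$, which is $O(\varphi_n^q)$. □

## 6. TECHNICAL LEMMAS

Throughout, $p\in\mathcal N$, $f\in\mathcal F$ and $N_w=m\mu(B_w)$.

**Lemma 1.** *(i) The function $u$ is nondecreasing, $u(w)=1$ for $w\ge\sigma$, and $u(w)\le2w/\sigma$.*

*(ii) On $[0,\infty)$, $J$ is a continuous distribution function with $J(0)=0$. For $\Delta>0$ and $\lambda\ge1$,*
$$\min\Big(1,\frac{\Delta^2}{\sigma^2}\Big)\le J(\Delta)\le\frac{4\Delta}\sigma,\qquad J\Big(\frac\Delta\lambda\Big)\le\frac6\lambda\max\Big(1,\frac\Delta\sigma\Big)J(\Delta),\qquad J(\Delta)\le3\sum_{w\in\mathbb D,\,w\ge\Delta}u(w)\frac{\Delta^2}{w^2}.$$

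*(iii) $H^2\le J$.*

The next lemma is a form of the leave-one-out bound for random convex programs of Calafiore and Campi (2005).

**Lemma 2.** *Let $S_1,S_2,\dots$ be i.i.d. random sets, each equal to $\mathbb R^\nu$ or to a closed slab $\{\theta:|y-\theta^\top v|\le z\}$. Put $\pi(\theta)=\mathbb P(\theta\notin S_1)$ and $E_l=\Theta\cap S_1\cap\dots\cap S_l$ for $l\ge0$. When $E_l\neq\emptyset$, let $\theta^{(l)}$ be its lexicographically largest point. Then*
$$\mathbb E\big[\pi(\theta^{(l)})\mathbf 1\{E_l\ne\emptyset\}\big]\le\frac{\nu+1}{l+1}.$$

For $w\in\mathbb D$ and $\tau\in(0,1]$, let $\Omega(w,\tau)$ be the event that, for all $z\in\mathbb R$,
$$M_w(z)\le8N_w\max\{T(z-w),\tau\},\qquad\text{and}\qquad M_w(z)\ge N_wT(z)/b\ \text{ if }T(z)\ge\tau.\tag{12}$$

**Lemma 3.** *Let $w_*\in\mathbb D$ with $N_{w_*}>0$, and let $\tau\in(0,1]$. With probability at least $1-2b/(N_{w_*}\tau)$, the events $\Omega(w,\tau)$, $w\ge w_*$, all occur.*

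**Lemma 4.** *One can choose $\kappa=\kappa(\nu)$ so that the first batch satisfies the following on an event $\Omega_0$ of probability at least $1-1/400$. We have $\hat w>0$, and:*

*(a) for all $w\in\mathcal W$ and $|r|\le w$, the expectation being over an independent copy $\xi$ of the noise,*
$$c\,\hat u_w\le\mathbb E\chi_w(\xi+r)\le T(z_w-3w)\le C\hat u_w,\qquad u(\varepsilon w)\le C\hat u_w;$$

*(b) $N_w\,u(\varepsilon w)\le C$ for all $w\in\mathbb D\setminus\mathcal W$.*

**Lemma 5.** *One can choose $\eta=\eta(\nu)$ so that, on $\Omega_0$, the inequality $|\hat\theta_1-f(t)|\le\hat\Sigma_{11}^{1/2}$ holds with probability at least $1-1/400$ given the first batch.*

**Lemma 6.** *There is $C_0=C_0(\nu)\ge1$ such that, on $\Omega_0$, the inequality $\hat\Sigma_{11}^{1/2}\le C_0\psi_{m/C_0}$ holds with probability at least $1-2/400$ given the first batch.*

## 7. APPENDIX

### 7.1. Proof of Lemma 1

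(i) Monotonicity is clear, and the choice $z=0$ gives $u(w)=1$ for $w\ge\sigma$. We claim that
$$u(w)/w\le2u(w')/w'\qquad\text{for }0<w\le w'<\sigma.\tag{13}$$
Assume $u(w)>0$. By continuity of $T$, the supremum defining $u(w)$ is attained at some $z$. As $T(z+w)\le1/2$, we have $z+w\ge\sigma$, so $z'=z+w-w'$ lies in $(0,z]$. Since $p$ is nonincreasing,
$$T(z')\ge T(z)+\frac{w'-w}{w}\{T(z)-T(z+w)\}\ge\frac{w'}{2w}T(z).$$
Also $T(z'+w')=T(z+w)\le T(z')/2$, so $u(w')\ge T(z')$. This proves (13). Letting $w'\uparrow\sigma$ gives $u(w)\le2w/\sigma$ for $w<\sigma$. For $w\ge\sigma$ this bound is trivial.

(ii) For $\Delta>0$ we have $J(\Delta)=2\Delta^2\int_\Delta^\infty u(v)v^{-3}dv$. This formula, the definition of $J$ and (i) give the first assertion and the first two bounds. The dyadic bound follows from $\int_{w/2}^wu(v)v^{-3}dv\le3u(w)/(2w^2)$.

By (13), $u(w/\lambda)\le2u(w)/\lambda$ for $w<\sigma$. By (i), $u(w/\lambda)\le2w/(\lambda\sigma)$ for $w\ge\sigma$. Hence
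$$J(\Delta/\lambda)\le\frac2\lambda\Big\{J(\Delta)+\frac{2\Delta}\sigma\int_{\max(1,\sigma/\Delta)}^\infty\frac{dv}{v^2}\Big\}=\frac2\lambda\Big\{J(\Delta)+2\max\Big(1,\frac\Delta\sigma\Big)\min\Big(1,\frac{\Delta^2}{\sigma^2}\Big)\Big\}.$$
The remaining bound follows from the lower bound on $J$.

(iii) Let $\Delta>0$. The integrand defining $H^2(\Delta)$ is symmetric about $-\Delta/2$. For $y\ge-\Delta/2$ we have $|y|\le y+\Delta\le|y|+\Delta$. The monotonicity of $p$ and of $p/T^2$ gives, for almost all such $y$ with $p(y)>0$,
$$p(y)\ge p(y+\Delta)\ge p(|y|+\Delta)\ge p(y)\frac{T(|y|+\Delta)^2}{T(|y|)^2}.$$
If $p(y)=0$, the integrand vanishes. Therefore
$$H^2(\Delta)\le\mathbb E\Big(1-\frac{T(|\xi|+\Delta)}{T(|\xi|)}\Big)^2.$$

When $T(z)>0$, define $\omega(z)$ by $T(z+\omega(z))=T(z)/2$. For $\Delta\le\omega(z)$, convexity of $1/T$ gives $T(z)/T(z+\Delta)\le1+\Delta/\omega(z)$. Hence
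$$H^2(\Delta)\le\mathbb E\min\Big(1,\frac{\Delta^2}{\omega(|\xi|)^2}\Big)=2\Delta^2\int_\Delta^\infty\mathbb P\{\omega(|\xi|)\le w\}\,\frac{dw}{w^3}.$$
Finally, $\omega(z)\le w$ implies $T(z)\le u(w)$, and $T(|\xi|)$ is uniform on $[0,1]$. So the last probability is at most $u(w)$. □

### 7.2. Proof of Lemma 2

Consider $S_1,\dots,S_{l+1}$. Call $i$ *essential* if $\Theta\cap\bigcap_{j\ne i}S_j$ is nonempty and its lexicographically largest point is outside $S_i$. By exchangeability, the expectation in the lemma is the expected number of essential indices divided by $l+1$.

Let $\Theta'$ be the set of points of $\Theta$ that are lexicographically strictly larger than $\theta^{(l+1)}$, with $\Theta'=\Theta$ if $E_{l+1}=\emptyset$. This set is convex and does not meet $\bigcap_{j\le l+1}S_j$. By Helly's theorem, there is a set $\mathcal I$ of at most $\nu+1$ indices such that $\Theta'\cap\bigcap_{j\in\mathcal I}S_j=\emptyset$. If $i$ is essential, the corresponding largest point lies in $\Theta'\cap\bigcap_{j\ne i}S_j$, which forces $i\in\mathcal I$. So at most $\nu+1$ indices are essential. □

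### 7.3. Proof of Lemma 3

*One set and one threshold.* Fix $w$ and $z\ge0$ with $\pi_0=\mu(B_w)T(z)>0$. Chebyshev's inequality gives
$$\#\{k\le m:X_k\in B_w,\ |\xi_k|\ge z\}\le2m\pi_0\tag{14}$$
except with probability $1/(m\pi_0)$. We claim that
$$M_w(z)\ge\frac{m\pi_0}{16(\nu+1)}\tag{15}$$
except with probability $16(\nu+1)/(m\pi_0)$. We may assume $m\pi_0\ge16(\nu+1)$.

Let $S_k=\{\theta:|Y_k-\theta^\top U_k|\le z\}$ if $X_k\in B_w$, and $S_k=\mathbb R^\nu$ otherwise. Since $p$ is symmetric and unimodal, $\mathbb P(|\xi+r|>z)\ge T(z)$ for every $r$. Thus $\pi(\theta)\ge\pi_0$ for all $\theta$. With $l=\lfloor2(\nu+1)/\pi_0\rfloor$, Lemma 2 gives $\mathbb P(E_l\ne\emptyset)\le1/2$.

Form $n_0=\lfloor m/l\rfloor\ge m\pi_0/\{4(\nu+1)\}$ disjoint blocks of $l$ observations. By Chebyshev's inequality, except with probability $4/n_0$, there are at least $n_0/4$ blocks whose sets $S_k$ have no common point in $\Theta$. In each of these blocks, every $\theta\in\Theta$ has a residual larger than $z$ in absolute value at some $X_k\in B_w$. This proves (15).

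*Uniformity.* Group the scales $w\ge w_*$ according to the integer $i\ge0$ with $2^i\le N_w/N_{w_*}<2^{i+1}$. Since $B_w=I$ for large $w$, each nonempty group has a smallest and a largest set $B_w$. Let $\tau_j$ run through the distinct values of $\min(1,2^j\tau)$, $j\ge0$, and define $z_j\ge0$ by $T(z_j)=\tau_j$.

For every group and every $z_j$, require (14) for the largest set and (15) for the smallest. The probability that one of these requirements fails is at most
$$\sum_{i,j}\frac{17(\nu+1)}{2^iN_{w_*}\tau_j}\le\frac{102(\nu+1)}{N_{w_*}\tau}\le\frac{2b}{N_{w_*}\tau}.$$
Both counts are monotone in the set and in the threshold, and constant for $z\le0$. Passing to an arbitrary $w$ and $z$ therefore loses a factor $2$ in $N_w$ and a factor $2$ in $\max\{T(z),\tau\}$. This yields the second part of (12), and also
$$\#\{k\le m:X_k\in B_w,\ |\xi_k|\ge z\}\le8N_w\max\{T(z),\tau\}.$$
For $X_k\in B_w$ we have $|Y_k-\theta_f^\top U_k|\le|\xi_k|+w$. Taking $\theta=\theta_f$ in the definition of $M_w$ gives the first part of (12). □

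### 7.4. Proof of Lemma 4

**Step 1: one scale.** Suppose that $N_w>0$ and that $\Omega(w,\tau)$ occurs. Put $v_w=M_w^*/N_w$. By the definition of $z_w$, and because $M_w$ is constant on $(-\infty,0]$,
$$M_w(jw)\le A\,M_w((j+1)w)\quad\text{for all integers }j\text{ with }jw<z_w.\tag{16}$$
We first show that
$$\varepsilon\,u(\varepsilon w)\le\max(v_w,\tau).\tag{17}$$
Assume $\varepsilon u(\varepsilon w)>\tau$, and let $z$ attain the supremum defining $u(\varepsilon w)$. From $T(z+\varepsilon w)\le T(z)/2$ and the convexity of $1/T$ we get $T(z+w)\le\varepsilon T(z)$. With $j=\lfloor z/w\rfloor$, (12) gives
$$M_w(jw)\ge N_wT(z)/b,\qquad M_w((j+3)w)\le8\varepsilon N_wT(z).$$
Since $8b\varepsilon A^3<1$, it follows that $M_w(jw)>A^3M_w((j+3)w)$. By (16), $z_w\le(j+2)w$. Monotonicity and (16) then give $M_w^*\ge M_w(jw)/A^2$. Hence $v_w\ge T(z)/(bA^2)\ge\varepsilon T(z)$, which is (17).

Now suppose in addition that $v_w\ge16\tau$. Apply the first part of (12) at $z_w$, and the second at $z_w+w$ and $z_w-3w$. With (16), this gives
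$$T(z_w-w)\ge\frac{v_w}8,\qquad T(z_w+w)\le\max\Big(\tau,\frac{bv_w}A\Big)=\frac{v_w}{16},\qquad T(z_w-3w)\le bA^3v_w.\tag{18}$$
Applying (12) at $0$ shows that $v_w/8\le\hat u_w\le bv_w$. For $|r|\le w$,
$$\{z_w-w\le|\xi|\le z_w+w\}\subset\{\chi_w(\xi+r)=1\}\subset\{|\xi|\ge z_w-3w\}.$$
Together with (17) and (18), this proves the inequalities in (a) at the scale $w$. Taking $z=(z_w-w)_+$ in the definition of $u$, we also obtain from (18) that
$$v_w\ge16\tau\quad\Longrightarrow\quad u(2w)\ge v_w/8.\tag{19}$$

**Step 2: all scales.** Put
$$k_0=800\,b\,\{1+\log_2(4/\varepsilon)\},\qquad k_1=16k_0/\varepsilon,\qquad\kappa=8k_1.$$
Consider the deterministic scale
$$w_0=\sup\{w\in\mathbb D:N_w\,u(2w)<k_1\}.$$
The function $N_wu(2w)$ is nondecreasing and tends to $0$ as $w\downarrow0$, so $w_0>0$.

If $w_0=\infty$, then $m\mu(I)<k_1$. By Chebyshev's inequality, fewer than $\kappa$ points fall in $I$, except with probability $1/k_1\le1/400$. In that case $\hat w=\infty$, (a) is void and (b) is clear.

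Let $w_0<\infty$. Put $w_1=4w_0/\varepsilon$ and $\tau_w=k_0/N_{\min(w,w_1)}$. For $w>w_0$ we have $\tau_w\le1$, because $N_{2w_0}\ge k_1$. Let $\Omega_0$ be the event on which:

- $\Omega(w,\tau_w)$ occurs for every $w>w_0$;
- $\Omega(w_0,\tau_{w_0})$ occurs if $N_{w_0}\ge k_0$, and $M_{w_0}(0)\le2k_0$ if $N_{w_0}<k_0$.

One application of Lemma 3 covers all the scales $w\ge w_1$. Each of the $\log_2(4/\varepsilon)$ remaining scales needs one application of Lemma 3 or of Chebyshev's inequality. Hence
$$\mathbb P(\Omega_0^c)\le\{1+\log_2(4/\varepsilon)\}\,2b/k_0=1/400.$$

On $\Omega_0$ we have $M_{w_0}^*<\kappa$. This is immediate if $N_{w_0}<k_0$. Otherwise, $M_{w_0}^*\ge\kappa$ and (19) would give $N_{w_0}u(2w_0)\ge k_1$, contrary to the definition of $w_0$. Thus $\hat w\ge w_0>0$.

For $w>w_1$ we have
$$u(\varepsilon w)\ge u(4w_0)\ge k_1/N_{2w_0}\ge16\tau_w/\varepsilon,$$
so (17) forces $v_w\ge16\tau_w$. For $w\in\mathcal W$ with $w\le w_1$, the same inequality follows from $M_w^*\ge\kappa\ge16k_0$. Step 1 now proves (a).

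For (b), consider a scale $w$ with $M_w^*<\kappa$. If $w\le w_0$, then $N_wu(\varepsilon w)\le k_1$. If $w>w_0$, then $N_w\tau_w\le\max(k_0,M_w^*)$ by the preceding paragraph, and (17) gives $N_wu(\varepsilon w)\le\kappa/\varepsilon$. Every scale outside $\mathcal W$ is bounded above by such a scale, and $N_wu(\varepsilon w)$ is nondecreasing. This proves (b). □

### 7.5. Proof of Lemma 5

Condition on the first batch and on the design points of the second. Then $\hat\Sigma$ and the losses $\ell_k$ are fixed. In this proof the constants do not depend on $\eta$.

Let $\mathcal E=\{D\in\mathbb R^\nu:D^\top\hat\Sigma^{-1}D\le1\}$. For $D\in\mathcal E$ write $D_k=D^\top U_k$, so that $|D_k|\le a_k$. Put $r_k=f(X_k)-\theta_f^\top U_k$. The derivative of the criterion (4) at $\theta_f+D$ in the direction $D$ is
$$G(D)=-\sum_kD_k\,\ell_k'(\xi_k+r_k-D_k)+D^\top R(\theta_f+D).$$
If $G>0$ on the boundary $\partial\mathcal E$, then $\hat\theta-\theta_f\in\mathcal E$ by convexity, and so $|\hat\theta_1-f(t)|\le\hat\Sigma_{11}^{1/2}$.

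Indices for which all the weights $\alpha_{w,k}=\alpha_w(X_k,a_k)$, $w\in\mathcal W$, vanish contribute nothing, and we discard them. If $\alpha_{w,k}>0$, then $|r_k|\le\rho(X_k)\le\eta a_k$ and $w\ge2a_k$.

*The mean.* Let $g_k(y)=\mathbb E\ell_k'(\xi+y)$. By symmetry, $g_k(0)=0$. By Lemma 4(a), the slope of $g_k$ on $[-2a_k,2a_k]$ lies between $c\gamma_k$ and $C\gamma_k$. Therefore
$$-D_kg_k(r_k-D_k)=D_k\{g_k(r_k)-g_k(r_k-D_k)\}-D_kg_k(r_k)\ge c\gamma_kD_k^2-C\eta\gamma_ka_k^2.$$
For $D\in\partial\mathcal E$, (3) gives $\sum_k\gamma_kD_k^2+D^\top RD=\eta^{-2}$. With (2), this also gives $|D^\top R\theta_f|\le\eta^{-1}$. Using the second part of (3), we obtain
$$\mathbb EG(D)\ge c\eta^{-2}-C\eta^{-1},\qquad D\in\partial\mathcal E.\tag{20}$$

*The fluctuation.* We have $|\int_0^y\chi_w|\le4w\,\mathbf 1\{|y|\ge z_w-2w\}$. Hence the function $v\mapsto v\,\ell_k'(\xi_k+r_k-v)$, which vanishes at $0$, is Lipschitz on $[-a_k,a_k]$ with constant
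$$F_k=5\sum_{w\in\mathcal W}\frac{\alpha_{w,k}}w\,\mathbf 1\{|\xi_k|\ge z_w-3w\}.$$
For any numbers $\beta_w\in[0,1]$ indexed by dyadic scales,
$$\Big(\sum_w\frac{\beta_w}w\Big)^2\le2\sum_w\frac{\beta_w}w\sum_{w'\ge w}\frac1{w'}\le4\sum_w\frac{\beta_w}{w^2}.$$
By Lemma 4(a), it follows that $\mathbb EF_k^2\le C\gamma_k$.

Let $e_k$ be independent random signs. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that
$$\mathbb E\sup_{y\in\mathcal Y}\Big|\sum_ke_k\phi_k(y_k)\Big|\le2\,\mathbb E\sup_{y\in\mathcal Y}\Big|\sum_ke_ky_k\Big|$$
for a bounded set $\mathcal Y$ and $1$-Lipschitz functions $\phi_k$ vanishing at $0$. We symmetrize, and apply it conditionally on the noise with $y_k=F_kD_k$. This gives
$$\mathbb E\sup_{D\in\mathcal E}|G(D)-\mathbb EG(D)|\le4\,\mathbb E\Big\|\sum_ke_kF_k\hat\Sigma^{1/2}U_k\Big\|\le4\Big(\sum_ka_k^2\,\mathbb EF_k^2\Big)^{1/2}\le C\eta^{-1},$$
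where the last step uses (3).

By Markov's inequality and (20), $\inf_{\partial\mathcal E}G\ge c\eta^{-2}-C\eta^{-1}$ with probability at least $1-1/400$. This is positive when $\eta$ is small enough in terms of $\nu$. □

### 7.6. Proof of Lemma 6

Condition on the first batch. Put $\beta=\min\{4\varepsilon,\eta/(2\sqrt\nu)\}$, and let $\theta^\circ$ be the first column of $\hat\Sigma$ multiplied by $\beta\hat\Sigma_{11}^{-1/2}$. Then $\theta^\circ\in\beta\mathcal E$, so
$$\theta^\circ_1=\beta\hat\Sigma_{11}^{1/2},\qquad|U_k^\top\theta^\circ|\le\beta a_k.$$
By (3), $\theta^{\circ\top}R\theta^\circ\le\beta^2\eta^{-2}\le1/\nu$. Hence $\theta^\circ\in\Theta$ by (2).

**Step 1: the empirical information of $f_{\theta^\circ}$ is bounded.** Suppose that $f_{\theta^\circ}(X_k)\ne0$. Then $\rho(X_k)<\beta a_k\le\eta a_k/2$, so that $\alpha_w(X_k,a_k)=1$ for all $w\ge4a_k$. By Lemma 1(ii), and since $\varepsilon\in\mathbb D$,
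$$J(f_{\theta^\circ}(X_k))\le J(4\varepsilon a_k)\le3\sum_{w\in\mathbb D,\,w\ge4a_k}u(\varepsilon w)\Big(\frac{4a_k}w\Big)^2.$$
By Lemma 4(a), the scales in $\mathcal W$ contribute at most $C\gamma_ka_k^2$. Other scales occur only if $4a_k\le\hat w$, in which case $X_k\in B_{\hat w}$. They contribute at most $4u(\varepsilon\hat w)\mathbf 1\{X_k\in B_{\hat w}\}$, with the conventions $B_\infty=I$ and $u(\infty)=1$. From (3) and Lemma 4(b) we conclude that
$$\mathbb E\sum_{k=m+1}^{2m}J(f_{\theta^\circ}(X_k))\le C\nu\eta^{-2}+4N_{\hat w}\,u(\varepsilon\hat w)\le C_1,\tag{21}$$
where $C_1$ depends only on $\nu$.

**Step 2: passage to $\mu$.** Let $V_k$ be i.i.d. with distribution function $J$, independent of the data. For $m<k\le2m$ put
$$S_k=\{\theta:|\theta^\top U_k|\le\rho(X_k)+V_k\}\ \text{ if }X_k\in I,\qquad S_k=\mathbb R^\nu\ \text{ otherwise}.$$
For $\theta\in\Theta$, we have $\theta\notin S_k$ exactly when $V_k<|f_\theta(X_k)|$. So, in the notation of Lemma 2, $\pi(\theta)=\int J(f_\theta)d\mu$.

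The vector $\theta^\circ$ does not depend on the $V_k$. By (21), the number of indices $k$ with $\theta^\circ\notin S_k$ has mean at most $C_1$. It is therefore smaller than $n_1=\lceil400C_1\rceil$ with probability at least $1-1/400$.

Form $n_1$ disjoint blocks of $\lfloor m/n_1\rfloor$ indices; they may be empty. For block $i$, let $\theta^{[i]}$ be the lexicographically largest point of $\Theta$ lying in all the sets $S_k$ of the block. It exists because all these sets contain $0$. By Lemma 2, $\mathbb E\pi(\theta^{[i]})\le(\nu+1)n_1/m$. With probability at least $1-1/400$ we thus have, for all $i$,
$$\pi(\theta^{[i]})\le C_2/m,\qquad C_2=400(\nu+1)n_1^2.$$
By (9), this implies $\theta^{[i]}_1\le\psi_{m/C_2}$ for all $i$.

When both events occur, $\theta^\circ$ lies in all the sets of at least one block $i$. Therefore
$$\beta\hat\Sigma_{11}^{1/2}=\theta_1^\circ\le\theta_1^{[i]}\le\psi_{m/C_2}.$$
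The lemma follows with $C_0=\max(C_2,1/\beta)$. □
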